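# Input-to-state stability for parabolic boundary control: Gaussian bounds imply a bounded $H^\infty$-calculus

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exponentially stable parabolic boundary control system with finitely many inputs is known to be input-to-state stable (ISS) if its generator is dissipative for some equivalent scalar product. We show that heat kernel bounds make this assumption redundant. Every exponentially stable analytic semigroup on $L^2(\Omega;\mathbb C^d)$, with $\Omega\subset\mathbb R^n$ measurable, that has Gaussian upper bounds for small times is similar to a contraction semigroup. Its negative generator has a bounded $H^\infty$-calculus. No symmetry, positivity, cancellation or continuity of the kernel is assumed. Such semigroups therefore have a coercive quadratic Lyapunov function, and the associated boundary control systems with finitely many inputs are $L^\infty$-ISS.

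## 1. Introduction

Stability proofs for parabolic equations usually start from an energy. For the heat equation one differentiates $\|x(t)\|_{L^2}^2$ and integrates by parts. As a motivating example where this fails, consider $d$ quantities diffusing in a rod,

$$
\frac{\partial x}{\partial t}(\xi,t)=a(\xi)\frac{\partial^2x}{\partial\xi^2}(\xi,t),\qquad x(0,t)=0,\qquad x(1,t)=u(t). \tag{1.1}
$$

Here the matrix function $a$ and its inverse are bounded and measurable, but $a$ need be neither symmetric nor accretive. Suppose that the uncontrolled equation generates an exponentially stable analytic semigroup on $L^2$. Is there an energy, comparable to $\|x\|_{L^2}^2$ and quadratic, that decreases along its solutions?

Much of the linear theory of input-to-state stability (ISS) depends on this question. Theorem 2.18 of Schwenninger's survey [22], which rests on [15], proves $L^\infty$-ISS for finitely many inputs without any information on boundary traces. It does, however, assume that such an energy exists. The survey observes that most known differential operators of practical relevance have one, whereas counterexamples can be built from conditional bases [22, Remark 2.19]. The same contrast appears in [21], where the assumption is shown to be necessary for coercive quadratic Lyapunov functions.

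We give a general reason for this observation: **an exponentially stable analytic semigroup on $L^2$ with Gaussian kernel bounds always has such an energy** (Theorem 2.2). Only the size of the kernel matters. Section 4 draws the consequences for linear and semilinear systems. It also answers the question for (1.1), and for systems of any order $m\ge2$ on an interval.

### 1.1. Dissipativity of parabolic generators — what is known

For an exponentially stable analytic semigroup on a Hilbert space, three properties are equivalent [18, 16, 12]:

- similarity to a contraction semigroup;
- boundedness of the $H^\infty$-calculus;
- square function estimates for the generator and its adjoint.

They can fail [20, 5]. See [11] for a survey of such counterexamples.

Kernel bounds are a standard tool for transferring properties from $L^2$ to $L^p$. They give maximal regularity [13]. By Duong–Robinson [9] and Duong–McIntosh [8], they also give a bounded $H^\infty$-calculus on $L^p$, *provided that there is one on $L^2$*. For Gaussian bounds on subsets of $\mathbb R^n$, Theorem 2.2 removes this proviso.

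Beyond accretive operators, the calculus on $L^2$ has been established for particular structures. Examples are $-b\Delta$ [19], nondivergence operators with coefficients of small mean oscillation [10], and perturbed Dirac operators [3]. Closest in spirit is [14], where resolvent bounds are shown to imply a bounded calculus for perturbed Dirac operators. These proofs use the form of the operator to obtain cancellation and test functions. To our knowledge, no result based on the size of the kernel alone was available.

For linear systems, ISS has recently been shown to imply integral ISS [1] and the existence of a coercive Lipschitz Lyapunov function [4]. Both results take ISS as their hypothesis.

Our proof borrows the principal part approximation, the $T(b)$ stopping argument and the decomposition into cones from [23, 2, 3]. The new ingredient is a descending induction on the number of slowly varying functions that stay linearly independent as one passes to smaller cubes. The bound on this number is modelled on dimension bounds for harmonic functions [6].

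### 1.2. Notation

Let $\Omega\subset\mathbb R^n$ be measurable and $X=L^2(\Omega;\mathbb C^d)$, with norm $\|\cdot\|$. Functions are extended by zero to $\mathbb R^n$. A $C_0$-semigroup on $X$ is denoted by $T$, its generator by $A$, and its extrapolation space by $X_{-1}$. We write $\mathcal M$ for the Hardy–Littlewood maximal operator and $1_F$ for the indicator of a set $F$.

## 2. A recap on boundary control systems, and the main result

A boundary control system on $X$ with input space $U$ has the form

$$
\dot x=\mathfrak Ax,\qquad \mathfrak Bx=u,\qquad x(0)=x_0.
$$

As in [22], $A=\mathfrak A|_{\ker\mathfrak B}$ generates a $C_0$-semigroup and $\mathfrak B$ has a right inverse $B_0\in\mathcal L(U,D(\mathfrak A))$. With $B=\mathfrak AB_0-A_{-1}B_0$, the mild solution is

$$
x(t)=T(t)x_0+\int_0^tT_{-1}(t-s)Bu(s)\,ds .
$$

The system is *$L^q$-ISS* if $x(t)\in X$ and, for some $C,\omega>0$ and all $x_0$, $u$ and $t$,

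$$
\|x(t)\|\le Ce^{-\omega t}\|x_0\|+C\|u\|_{L^q(0,t;U)} .
$$

**Definition 2.1.** The semigroup $T$ *has kernel bounds* if there is $m>0$ with the following property. For $0<t\le1$, $T(t)$ has a matrix-valued kernel $p_t$, and for every $M>0$

$$
|p_t(\xi,\eta)|\le C_M\,t^{-n/m}\bigl(1+t^{-1/m}|\xi-\eta|\bigr)^{-M}. \tag{K}
$$

Gaussian bounds $|p_t(\xi,\eta)|\le Ct^{-n/m}\exp\bigl(-c(t^{-1/m}|\xi-\eta|)^\kappa\bigr)$, with any $\kappa>0$, imply (K).

**Theorem 2.2.** *Let $T$ be an analytic semigroup on $L^2(\Omega;\mathbb C^d)$ with kernel bounds. Then*

$$
\int_0^1\Bigl(\|tAT(t)h\|^2+\|tA^*T(t)^*h\|^2\Bigr)\frac{dt}t\le C\|h\|^2,\qquad h\in X. \tag{2.1}
$$

*Assume in addition that $T$ is exponentially stable, or that $T$ is bounded analytic and (K) holds for all $t>0$. Then*

$$
\langle g,h\rangle_{\rm new}=\int_0^\infty t\,\langle AT(t)g,AT(t)h\rangle\,dt \tag{2.2}
$$

*is an equivalent scalar product for which $A$ is dissipative, and $-A$ has a bounded $H^\infty$-calculus.*

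**Remark 2.3.**

1. The decay in $|\xi-\eta|$ cannot be dropped. Take a normalized conditional basis $(e_k)$ of $\ell^2$ that is a direct sum of finite bases of sizes $1,2,3,\dots$. The operator $A_0e_k=-2^ke_k$ generates an exponentially stable analytic semigroup, and $-A_0$ has no bounded $H^\infty$-calculus [5], [12, Section 9.1]. Identify $\ell^2$ with $L^2(0,1)$ through the trigonometric system. Then $e_k$ and its biorthogonal function are bounded by $C\sqrt k$. Hence $|p_t|\le C\sum_kke^{-2^kt}\le Ct^{-1/2}$.
2. The assumption $d<\infty$ cannot be dropped either. The operator $\partial_\xi^2+A_0$ on $L^2(\mathbb R;\ell^2)$ has Gaussian bounds in the operator norm. Testing (2.1) on functions with Fourier support shrinking to $0$ would give (2.1) for $A_0$, which is false.

## 3. Square function estimates from kernel bounds

Throughout this section $T$ is analytic and has kernel bounds. Constants depend only on $n,d,m$, the constants in (K), and an angle and a bound for $T(z)$ on a sector truncated at $|z|=4$.

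### 3.1. Cubes and local norms

**Lemma 3.1.** *For $k=0,1,2,3$ and $0<t\le2$, the operators $t^kA^kT(t)$ have kernels satisfying (K).*

*Proof.* The semigroup law extends (K) to $t\le4$. For a small fixed $\delta$ and $|z-t|\le2\delta t$, write $T(z)=T(t/4)T(z-t/2)T(t/4)$. This shows that $T(z)$ maps $L^1$ to $L^\infty$ with norm at most $Ct^{-n/m}$.

Let $g,h\in X$ have $L^1$-norm one and supports at distance $s$. The function $z\mapsto t^{n/m}\langle T(z)g,h\rangle$ is bounded on this disc. On the real diameter it is $O((1+t^{-1/m}s)^{-M})$. The two-constants theorem gives the same bound on $|z-t|\le\delta t$ with $M$ replaced by $\vartheta M$, where $\vartheta>0$ is absolute. Since $M$ is arbitrary, Cauchy's estimates prove the claim. ∎

All cubes are dyadic, with side length $2^{-j}$ for some *level* $j=j(R)\ge0$. In sums over cubes $R$, the letter $j$ means $j(R)$. Put

$$
\alpha=2n+1,\qquad \rho_R(\xi)=1+2^{j(R)}\operatorname{dist}(\xi,R),
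$$

$$
t_j=2^{-mj},\qquad T_j=T(t_j),\qquad \Theta_j=t_jAT_j .
$$

An operator $\Psi$ is *of scale $j$ with constant $\kappa$* if its kernel is bounded by $\kappa2^{jn}(1+2^j|\xi-\eta|)^{-\alpha-n-2}$. For $j(Q)\le j$ we have $\rho_Q(\eta)\le\rho_Q(\xi)(1+2^j|\xi-\eta|)$. Such an operator therefore satisfies

$$
\rho_R^{-\alpha}|\Psi h|\le C\kappa\,2^{jn}\!\int\rho_R^{-\alpha}|h|\le C\kappa\inf_R\mathcal Mh\qquad\text{if } j(R)=j, \tag{3.1}
$$

$$
|h|\le\rho_Q^\alpha\ \Longrightarrow\ |\Psi h|\le C\kappa\rho_Q^\alpha\qquad\text{if } j(Q)\le j. \tag{3.2}
$$

On $\mathcal D=\{v\in D(A):v,Av\in L^\infty\}$ define the norms

$$
\|v\|_R=\bigl\|\rho_R^{-\alpha}\bigl(|v|+t_{j(R)}|Av|\bigr)\bigr\|_\infty ,
$$

and let $\operatorname{dist}_R$ be the corresponding distance. These norms are monotone:

$$
\|v\|_R\le\|v\|_Q\qquad\text{for }R\subset Q.
$$

Lemma 3.1 shows that $\Theta_jX\subset\mathcal D$. From $T_jv-v=\int_0^{t_j}T(t)Av\,dt$ and (3.2) we obtain

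$$
|T_jv-v|\le C2^{-m(j-j(Q))}\|v\|_Q\,\rho_Q^\alpha,\qquad j\ge j(Q). \tag{3.3}
$$

**Lemma 3.2.** *For every $\varepsilon>0$ there are $L,D\ge1$ with the following property. If $R\subset Q$, $j=j(R)\ge j(Q)+L$ and $\tilde R=\{\rho_R\le2D\}$, then*

$$
\|v\|_R\le\varepsilon\|v\|_Q+C2^{jn/2}\|T(t_j/2)(1_{\tilde R}v)\|,\qquad v\in\mathcal D .
$$

*Proof.* Let $\|v\|_Q=1$. The term $t_j|Av|$ contributes at most $2^{-mL}$ to $\|v\|_R$. Since $\rho_Q\le1+2^{-L}\rho_R$, we have $\rho_R^{-\alpha}|v|\le(D^{-1}+2^{-L})^\alpha$ wherever $\rho_R>D$.

Where $\rho_R\le D$, write

$$
v=(v-T_jv)+T_j(1_{\tilde R^c}v)+T_j(1_{\tilde R}v).
$$

After multiplication by $\rho_R^{-\alpha}$, the first term is $O(2^{-mL})$ by (3.3). The second is $O(D^{-1})$, because it only involves $|\xi-\eta|\ge D2^{-j}$. For the third, use that $T(t_j/2)$ maps $L^2$ to $L^\infty$ with norm at most $C2^{jn/2}$. ∎

**Definition 3.3.** A *tree with top $Q$* is a finite set $\mathcal S$ of subcubes of $Q$ that contains $Q$ and contains every cube between $Q$ and one of its members. We use the following notation:

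- $S_j$ is the union of the members of level $j$;
- $\mathcal S^+$ consists of the members and their children;
- $\partial\mathcal S=\mathcal S^+\setminus\mathcal S$, which is a partition of $Q$.

The tree has *rank at least $r$* if there are $o_1,\dots,o_r\in\mathcal D$ with

$$
\|o_i\|_Q\le1,\qquad \operatorname{dist}_R\bigl(o_i,\operatorname{span}\{o_1,\dots,o_{i-1}\}\bigr)\ge\tfrac12\qquad\text{for all }i\text{ and all }R\in\mathcal S .
$$

Every tree has rank at least $0$.

**Lemma 3.4.** *There are $N$ and $L$ such that every tree of rank at least $N+1$ has at most $L$ levels.*

*Proof.* Take $L,D$ from Lemma 3.2 with $\varepsilon=1/8$. Suppose that a tree of rank at least $r$ contains a cube $R$ of level $j\ge j(Q)+L$. For $i\ne i'$ we have $\|o_i-o_{i'}\|_R\ge1/2$ and $\|o_i-o_{i'}\|_Q\le2$.

The vectors $2^{jn/2}1_{\tilde R}o_i$ have norm at most $C$. By Lemma 3.2, their images under $T(t_j/2)1_{\tilde R}$ are at mutual distance at least $1/C$. By (K), this operator has Hilbert–Schmidt norm at most $C$. For each $\delta>0$ it is therefore within $\delta$ of an operator of rank at most $C\delta^{-2}$. Taking $\delta$ small and comparing volumes in the range of that operator bounds $r$. ∎

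### 3.2. Three estimates on a tree

We use the dyadic Carleson embedding in the following form. If $\mu_R,c_R\ge0$ and $\sum_{R\subset Q'}\mu_R\le\kappa|Q'|$ for every cube $Q'$, then

$$
\sum_R\mu_Rc_R^2\le\kappa\,\bigl\|\sup_Rc_R1_R\bigr\|^2 . \tag{3.4}
$$

A family $\Psi=(\Psi_j)$ of operators on $X$ is called *$K$-bounded on $\mathcal S$* if each $\Psi_j$ is of scale $j$ with constant $K^{1/2}$, and

$$
\sum_j\|1_{S_j}\Psi_jh\|^2\le K\|h\|^2,\qquad h\in X.
$$

Such a family satisfies, for every cube $Q'$ and every $v\in\mathcal D$,

$$
\sum_{R\in\mathcal S,\,R\subset Q'}\|1_R\Psi_jv\|^2\le CK\|v\|_{Q'}^2|Q'| . \tag{3.5}
$$

To see this, apply the definition to $1_{3Q'}v$. The image of the rest of $v$ under $\Psi_j$ is at most $CK^{1/2}2^{j(Q')-j}\|v\|_{Q'}$ on $Q'$.

For a finitely supported sequence $(g_j)$ in $X$, put

$$
x_j=\sum_{k<j}\Theta_kg_k,\qquad x_R=x_{j(R)},\qquad \mathcal E(\mathcal S)=\sum_{R\in\mathcal S}\int\rho_R^{-n-1}|g_j|^2 .
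$$

Then $\sum_j\|1_{S_j}g_j\|^2\le\mathcal E(\mathcal S)\le C\sum_j\|g_j\|^2$.

We consider three properties of a tree $\mathcal S$ with top $Q$.

**(a)** The family $(\Theta_j^*)$ is $K$-bounded on $\mathcal S$.

**(b)** For all $(g_j)$,
$$
\Bigl\|\sup_{R\in\mathcal S^+}\|x_R-x_Q\|_R\,1_R\Bigr\|^2\le K\mathcal E(\mathcal S).
$$

**(c)** For all $(g_j)$ and every $\Psi$ that is $1$-bounded on $\mathcal S$,
$$
\sum_{R\in\mathcal S}\|1_R\Psi_j(x_R-x_Q)\|^2\le K\mathcal E(\mathcal S).
$$

Property (a) is the goal. The other two are needed to carry out the induction.

**Lemma 3.5.** *If (a) holds with $K\ge1$, then (b) holds with $CK$.*

*Proof.* We may assume that $g_k=0$ for $k<j(Q)$, so that $x_Q=0$. We split $g_k$ into $g_k'=1_{S_k}g_k$ and $g_k''=g_k-g_k'$.

*The part $g'$.* Let $y=\sum_k\Theta_kg_k'$. By (a) and duality, $\|y\|^2\le K\mathcal E(\mathcal S)$. Moreover,

$$
\sum_{k<j}\Theta_kg_k'=T_jy+\sum_{k<j}(I-T_j)\Theta_kg_k'-\sum_{k\ge j}T_j\Theta_kg_k' ,
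$$

where

$$
(I-T_j)\Theta_k=-\int_0^{t_j}t_kA^2T(t_k+s)\,ds,\qquad T_j\Theta_k=t_kAT(t_j+t_k).
$$

Put $l=\min(j,k)$. By Lemma 3.1, the operator acting on $g_k'$ and its product with $t_lA$ are of scale $l$ with constant $C2^{-m|j-k|}$. Let $R\subset Q$ have level $j$. Using (3.1) on the ancestor of $R$ of level $l$, and then monotonicity, we get

$$
\Bigl\|\sum_{k<j}\Theta_kg_k'\Bigr\|_R\le C\inf_R\Bigl(\mathcal My+\Bigl(\sum_k(\mathcal Mg_k')^2\Bigr)^{1/2}\Bigr).
$$

The function on the right has squared norm at most $CK\mathcal E(\mathcal S)$.

*The part $g''$.* For $R\in\mathcal S$ put

$$
a_R^2=|R|^{-1}\int\rho_R^{-n-1}|g_j|^2,\qquad \theta_R=\bigl(1+2^j\operatorname{dist}(R,S_j^c)\bigr)^{-n}.
$$

By (3.1) and Cauchy–Schwarz, $\|\Theta_jg_j''\|_R\le C\theta_Ra_R$. By monotonicity, the contribution of $g''$ to the supremum in (b) is at most $C\sum_{R\in\mathcal S}\theta_Ra_R1_R$. We claim that

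$$
\sum_{R\in\mathcal S,\,R\subset Q'}\theta_R^2|R|\le C|Q'|\qquad\text{for all }Q'. \tag{3.6}
$$

It suffices to consider $Q'\in\mathcal S$. Let $s\ge1$, and let $R\in\mathcal S$, $R\subset Q'$, satisfy $\operatorname{dist}(R,S_j^c)\le s2^{-j}$. Then one of two cases occurs.

- The cube $R$ is within $s2^{-j}$ of the complement of $Q'$.
- The cube $R$ lies outside, but within $s2^{-j}$ of, some $P\in\partial\mathcal S$ with $P\subset Q'$ and $j(P)\le j$.

At level $j$, the cubes of the first kind have total measure at most $Cs2^{j(Q')-j}|Q'|$. Those of the second kind have total measure at most $Cs^n2^{j(P)-j}|P|$ for each $P$. Summing over $j$ and $P$ gives $Cs^n|Q'|$. Since $\theta_R^2$ decays like $s^{-2n}$, a sum over dyadic values of $s$ proves (3.6).

For $h\ge0$, Cauchy–Schwarz, (3.4) and (3.6) now give

$$
\sum_{R\in\mathcal S}\theta_Ra_R\int_Rh\le C\mathcal E(\mathcal S)^{1/2}\|\mathcal Mh\| .
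$$

Hence $\|\sum_R\theta_Ra_R1_R\|^2\le C\mathcal E(\mathcal S)$. ∎

### 3.3. Induction on the rank

**Proposition 3.6.** *For each $r\in\{0,\dots,N+1\}$ there is $K_r$ such that every tree of rank at least $r$ satisfies (a), (b) and (c) with $K=K_r$.*

*Proof.* Consider first a tree with at most $L$ levels. Property (a) is clear, and (b) follows from Lemma 3.5. Property (c) follows from (b), since $\|1_R\Psi_jv\|^2\le C\|v\|_R^2|R|$ by (3.2). By Lemma 3.4, this proves the case $r=N+1$.

Now let $r\le N$, and assume the statement for $r+1$. Choose $K$ that is valid both for trees of rank at least $r+1$ and for single cubes. From now on, constants may also depend on $N$ and $K$.

Let $\mathcal S$ be a tree with top $Q$ and rank at least $r$. Let $o$ be the $d\times r$ matrix function with columns $o_1,\dots,o_r$, and let $Y$ be their span. Estimating the coefficients from the last to the first gives

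$$
|c|\le C_0\|oc\|_R,\qquad c\in\mathbb C^r,\ R\in\mathcal S, \tag{3.7}
$$

with $C_0$ depending only on $N$. If $r=0$, all terms containing $o$ are read as zero and Step 3 is omitted.

**Step 1: decomposition into trees of higher rank.** Fix $(g_j)$ with $g_j=0$ for $j<j(Q)$. For $P\in\mathcal S$ choose $c_P\in\mathbb C^r$ such that $v_P=x_P-oc_P$ satisfies

$$
\|v_P\|_P=\operatorname{dist}_P(x_P,Y)=:\sigma_P .
$$

If $\sigma_P=0$, let $\mathcal B(P)=\{P\}$. Otherwise, let

$$
\mathcal B(P)=\{R\in\mathcal S:\ R\subset P,\ \operatorname{dist}_R(v_P,Y)\ge\sigma_P/2\}.
$$

By monotonicity this is a tree with top $P$. It has rank at least $r+1$, with $o_{r+1}=v_P/\sigma_P$. In both cases $\mathcal B(P)$ satisfies (a)–(c) with constant $K$.

Start with $P=Q$, continue with the cubes of $\mathcal S\cap\partial\mathcal B(P)$, and repeat. This partitions $\mathcal S$ into trees $\mathcal B(P)$, $P\in\mathcal P$. For $P'\in\mathcal S\cap\partial\mathcal B(P)$ we have

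$$
\sigma_{P'}\le\operatorname{dist}_{P'}(v_P,Y)+\|x_{P'}-x_P\|_{P'}\le\tfrac12\sigma_P+\|x_{P'}-x_P\|_{P'} .
$$

These cubes $P'$ are disjoint, so (b) for $\mathcal B(P)$ yields

$$
\sum_{P'}\sigma_{P'}^2|P'|\le\tfrac12\sigma_P^2|P|+2K\mathcal E(\mathcal B(P)).
$$

Summing over $P\in\mathcal P$ and using $\sigma_Q=0$, we find

$$
\sum_{P\in\mathcal P}\sigma_P^2|P|\le4K\mathcal E(\mathcal S).
$$

Suppose now that $\Psi$ is $K'$-bounded on each $\mathcal B(P)$. Write $x_R-oc_P=v_P+(x_R-x_P)$. Apply (3.5) to the first term and (c) to the second. This gives

$$
\sum_{P\in\mathcal P}\ \sum_{R\in\mathcal B(P)}\|1_R\Psi_j(x_R-oc_P)\|^2\le CK'\mathcal E(\mathcal S). \tag{3.8}
$$

**Step 2: removing the action on $Y$.** Take $L_1,D_1$ from Lemma 3.2 with $\varepsilon=(2C_0\sqrt{N+1})^{-1}$, and put $j_1=j(Q)+L_1$. Fix an even function $0\le\varphi\in C_c^\infty(\mathbb R^n)$ of integral one that is positive on the closed ball of radius $2D_1+\sqrt n$. Let $\Phi_j$ be convolution with $2^{jn}\varphi(2^j\cdot)$.

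By (3.7) and Lemma 3.2, $|c|\le C2^{jn/2}\|1_{\tilde R}\,oc\|$ for every $R\in\mathcal S$ of level $j\ge j_1$. Hence, for some $c_0>0$,

$$
H_j:=\Phi_j(o^*o)\ge c_0I\qquad\text{on }S_j,\quad j\ge j_1 .
$$

For $j\ge j_1$ define

$$
\gamma_j=1_{S_j}(\Theta_j^*o)H_j^{-1},\qquad \Psi_j^0h=1_{S_j}\Theta_j^*h-\gamma_j\Phi_j(o^*h).
$$

For $j<j_1$ put $\gamma_j=0$ and $\Psi_j^0=0$. By (3.2) the $\gamma_j$ are uniformly bounded. Also $|o|\le C\rho_Q^\alpha$. So $\Psi_j^0$ is of scale $j$ with constant $C$, and by construction $\Psi_j^0o=0$.

We claim that

$$
\sum_j\|\Psi_j^0h\|^2\le C\|h\|^2,\qquad h\in X. \tag{3.9}
$$

Let $\mathcal B\subset\mathcal S$ be a tree that satisfies (a) with constant $K$. Applying (3.5) to the $o_i$ gives

$$
\sum_{R\in\mathcal B,\,R\subset Q'}\|1_R\gamma_j\|^2\le C|Q'|\qquad\text{for all }Q'. \tag{3.10}
$$

For $R\subset Q$ we have $\sup_R|\Phi_j(o^*h)|\le C\inf_R\mathcal Mh$. So (3.4) turns (3.10) into

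$$
\sum_{R\in\mathcal B}\|1_R\gamma_j\Phi_j(o^*h)\|^2\le C\|h\|^2 . \tag{3.11}
$$

Thus $\Psi^0$ is $C$-bounded on every tree that can occur in Step 1. Since $\Psi_j^0o=0$, estimate (3.8) becomes

$$
\sum_j\|\Psi_j^0x_j\|^2\le C\sum_j\|g_j\|^2 . \tag{3.12}
$$

To prove the dual form of (3.9), we may assume that $g_j$ is supported in $S_j$ and vanishes for $j<j_1$. Then

$$
(\Psi_j^0)^*g_j=\Theta_jg_j-ow_j,\qquad w_j=\Phi_j(\gamma_j^*g_j),\qquad \|\nabla w_j\|\le C2^j\|g_j\| .
$$

Using $\Psi_j^0o=0$ once more, we write

$$
\Psi_j^0(ow_k)(\xi)=\int\Psi_j^0(\xi,\eta)\,o(\eta)\bigl(w_k(\eta)-w_k(\xi)\bigr)\,d\eta .
$$

For $\xi\in Q$ we have $|o(\eta)|\le C(1+2^j|\xi-\eta|)^\alpha$. Minkowski's inequality therefore gives

$$
\|\Psi_j^0(ow_k)\|\le C2^{-j}\|\nabla w_k\|\le C2^{k-j}\|g_k\| .
$$

Together with (3.12), this yields

$$
\Bigl\|\sum_j(\Psi_j^0)^*g_j\Bigr\|^2=\sum_j\|(\Psi_j^0)^*g_j\|^2+2\operatorname{Re}\sum_j\Bigl\langle\Psi_j^0x_j-\sum_{k<j}\Psi_j^0(ow_k),\,g_j\Bigr\rangle\le C\sum_j\|g_j\|^2 .
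$$

This proves (3.9).

**Step 3: estimate (3.10) holds for $\mathcal B=\mathcal S$.** Let $\gamma_j'$ be a fixed row of $\gamma_j$, and let $\nu$ be a unit row vector in $\mathbb C^r$. Let $\mu_R$ be the integral of $|\gamma_j'|^2$ over the part of $R$ where

$$
\bigl|\gamma_j'-|\gamma_j'|\nu\bigr|\le\varepsilon_0|\gamma_j'| .
$$

The constant $\varepsilon_0>0$ will be fixed below, independently of $\nu$ and $\mathcal S$. Finitely many such cones cover $\mathbb C^r$. It is thus enough to bound

$$
\Gamma=\sup_{Q'\in\mathcal S}\,|Q'|^{-1}\sum_{R\subset Q'}\mu_R ,
$$

which is finite because $\mathcal S$ is finite.

Fix $Q'\in\mathcal S$. We will find disjoint subcubes $P_i$ of $Q'$ such that, with a uniform $\delta>0$,

$$
\sum_i|P_i|\le(1-\delta)|Q'|,\qquad \sum_{R\subset Q',\ R\not\subset P_i\,\forall i}\mu_R\le C|Q'| . \tag{3.13}
$$

This implies $\Gamma\le C+(1-\delta)\Gamma$, and hence the desired bound.

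Let $Q''$ be a subcube of level $l=j(Q')+L_2$ that has the centre of $Q'$ as a vertex. The constant $L_2\ge L_1$ is chosen below. If $Q''\notin\mathcal S$, then no subcube of $Q''$ belongs to $\mathcal S$. In this case (3.13) holds with the $P_i$ being all the other subcubes of level $l$.

Suppose that $Q''\in\mathcal S$. Pick $\zeta\in Q''$ and put

$$
e=o\nu^*\in Y,\qquad \phi=\varphi(2^l(\zeta-\cdot)),\qquad b=T_l^*(\phi e),\qquad \beta=\nu o^*b .
$$

The kernel bounds give $|o^*b|\le C_1\rho_{Q''}^{-n-2}$, with $C_1$ independent of $L_2$. In particular,

$$
\int_{(Q')^c}|\beta|\le C2^{-L_2}|Q''| .
$$

By (3.3) and the lower bound for $H_l(\zeta)$,

$$
\operatorname{Re}\int\beta=\operatorname{Re}\langle\phi e,T_le\rangle\ge\bigl(c_0-C2^{-mL_2}\bigr)|Q''| .
$$

We fix $L_2$ so large that

$$
\operatorname{Re}\int_{Q'}\beta\ge\tfrac12c_0|Q''|=:2\kappa|Q'| .
$$

Let the $P_i$ be the maximal subcubes of $Q'$ on which the mean of $\operatorname{Re}\beta$ is less than $\kappa$. Then

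$$
2\kappa|Q'|\le\kappa|Q'|+C_1\Bigl|Q'\setminus\bigcup_iP_i\Bigr| ,
$$

which is the first part of (3.13).

Choose $\varepsilon_0=\kappa/(2C_1)$, and let $\mathbb E_j$ denote averaging over the cubes of level $j$. Let $R\subset Q'$ be contained in no $P_i$. At the points of $R$ that contribute to $\mu_R$ we have

$$
|\gamma_j'\,\mathbb E_j(o^*b)|\ge(\kappa-\varepsilon_0C_1)|\gamma_j'|=\tfrac\kappa2|\gamma_j'| .
$$

The second sum in (3.13) is therefore at most $C\sum_{j\ge j(Q')}\|\gamma_j\mathbb E_j(o^*b)\|^2$. For $j\ge j_1$,

$$
\gamma_j\mathbb E_j(o^*b)=1_{S_j}\Theta_j^*b-\Psi_j^0b+\gamma_j(\mathbb E_j-\Phi_j)(o^*b).
$$

We have $\|b\|^2+\|o^*b\|^2\le C|Q'|$. Each of the three terms has square sum over $j\ge j(Q')$ at most $C|Q'|$.

- For the first, analyticity gives $\|\Theta_j^*b\|\le C(t_j/t_l)\|\phi e\|$.
- For the second, use (3.9).
- For the third, use the standard estimate $\sum_j\|(\mathbb E_j-\Phi_j)h\|^2\le C\|h\|^2$. It follows from $\|(\mathbb E_j-\Phi_j)(\mathbb E_{k+1}-\mathbb E_k)\|\le C2^{-|j-k|/2}$, $k\in\mathbb Z$.

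This proves (3.13).

**Step 4: conclusion.** By Step 3, estimate (3.11) holds for $\mathcal B=\mathcal S$. Combine it with (3.9), and bound the levels below $j_1$ one at a time. This gives (a) for $\mathcal S$, and Lemma 3.5 gives (b).

For (c), let $\Psi$ be $1$-bounded on $\mathcal S$. We may assume that $g_j=0$ for $j<j(Q)$. By (3.8), it remains to estimate the terms $\Psi_j(oc_P)$. From (3.7) we have

$$
|c_P|\le C_0\|oc_P\|_P\le2C_0\|x_P\|_P .
$$

Applying (3.5) to the $o_i$, then (3.4), and finally (b) for $\mathcal S$, we obtain

$$
\sum_{P\in\mathcal P}\sum_{R\in\mathcal B(P)}\|1_R\Psi_j(oc_P)\|^2\le C\Bigl\|\sup_{P\in\mathcal P}|c_P|1_P\Bigr\|^2\le C\mathcal E(\mathcal S).
$$

This completes the induction. ∎

### 3.4. Proof of Theorem 2.2

Apply Proposition 3.6 with $r=0$ to the tree of all subcubes of a unit cube $Q$ up to level $J$. Split $h$ into $1_{3Q}h$ and the rest. On $Q$, the image of the rest under $\Theta_j^*$ is at most $C2^{-j}\mathcal Mh$. Letting $J\to\infty$, we get

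$$
\sum_{j\ge0}\|1_Q\Theta_j^*h\|^2\le C\|1_{3Q}h\|^2+C\|1_Q\mathcal Mh\|^2 .
$$

Summing over $Q$ gives $\sum_j\|\Theta_j^*h\|^2\le C\|h\|^2$. The adjoint semigroup satisfies the same assumptions, so the same bound holds for $\Theta_j$. Finally, $tAT(t)=(t/t_j)T(t-t_j)\Theta_j$ for $t_j\le t\le t_{j-1}$. This proves (2.1).

Under either additional assumption, (2.1) holds with the integral taken over $(0,\infty)$. For exponentially stable $T$ this is clear. In the other case, the rescaled semigroups $T(\lambda^mt)$, transported to $L^2(\lambda^{-1}\Omega;\mathbb C^d)$, satisfy our assumptions uniformly in $\lambda$. We then let $\lambda\to\infty$.

In both cases $T(t)h\to0$ as $t\to\infty$; in the second this follows from (K) and density. Hence $A$ is injective and $h=\int_0^\infty sA^2T(s)h\,ds$ as an improper integral. Substituting $s=2t$ and using the estimate for $A^*$, we find

$$
|\langle h,y\rangle|\le\int_0^\infty s\,|\langle A^2T(s)h,y\rangle|\,ds
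=4\int_0^\infty t\,|\langle AT(t)h,A^*T(t)^*y\rangle|\,dt\le C\|h\|_{\rm new}\|y\| . \tag{3.14}
$$

So (2.2) is equivalent to the original scalar product. The function

$$
s\mapsto\|T(s)h\|_{\rm new}^2=\int_s^\infty(t-s)\|AT(t)h\|^2\,dt
$$

is nonincreasing, so $A$ is dissipative.

By McIntosh's theorem [18], an injective sectorial operator on a Hilbert space has a bounded $H^\infty$-calculus if it and its adjoint satisfy square function estimates. This gives the last assertion. ∎

## 4. ISS for linear and semilinear boundary control systems

In this section $(\mathfrak A,\mathfrak B)$ is a boundary control system on $X=L^2(\Omega;\mathbb C^d)$ whose semigroup is analytic and has kernel bounds. If $A$ is invertible, let $G=-A_{-1}^{-1}B$. Thus $Gu$ is the steady state for the constant input $u$.

**Theorem 4.1.** *Let $U=\mathbb C^k$, with standard basis $e_1,\dots,e_k$. The following are equivalent.*

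1. *The spectrum of $A$ lies in the open left half-plane.*
2. *There are $\omega>0$ and a quadratic form $V$, comparable to $\|\cdot\|^2$, with $V(T(t)x_0)\le e^{-2\omega t}V(x_0)$ for all $x_0$ and $t$.*
3. *The system is $L^\infty$-ISS.*

*In this case all mild solutions with $u\in L^\infty_{\rm loc}$ are continuous in $X$, and*

$$
\|x(t)\|\le Ce^{-\omega t}\|x_0\|+C\sum_{i=1}^k\|Ge_i\|\,\|u_i\|_{L^\infty(0,t)} ,
$$

*where $C$ and $\omega$ depend only on $A$.*

*Proof.* For analytic semigroups, (1) is equivalent to exponential stability. Each of (2) and (3) therefore implies (1).

Assume (1), and choose $\omega>0$ such that $A+\omega$ is still exponentially stable. Theorem 2.2 applied to $A+\omega$ gives (2).

We can now invoke [22, Theorem 2.18], which is based on [15]. It states that a boundary control system on a Hilbert space is $L^\infty$-ISS, with continuous mild solutions, if $\dim U<\infty$ and $A$ generates an exponentially stable analytic semigroup and is dissipative for an equivalent scalar product. This gives (3) and the continuity.

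For the explicit estimate we argue as in [15]. The mild solution is

$$
x(t)=T(t)x_0-\sum_i\int_0^tu_i(t-s)\,AT(s)Ge_i\,ds .
$$

Since $AT(s)=-\int_s^\infty A^2T(\tau)\,d\tau$, the estimate in (3.14) gives

$$
\int_0^\infty|\langle AT(s)h,y\rangle|\,ds\le C\|h\|\|y\| .
$$

The claimed bound follows. ∎

In contrast to [22, Proposition 2.13], the steady states need not belong to the domain of any fractional power of $-A$.

For infinite-dimensional input spaces, Theorem 2.2 removes the similarity assumption from two further results.

**Corollary 4.2.** *Let $T$ be exponentially stable and let $U$ be a Hilbert space.*

1. *The system is $L^2$-ISS if and only if $\sup_{\operatorname{Re}\lambda>0}(\operatorname{Re}\lambda)^{1/2}\|(\lambda-A_{-1})^{-1}B\|<\infty$.*
2. *If the system is $L^q$-ISS for some $q<2$, it has a coercive quadratic $L^2$-ISS Lyapunov function in the sense of [21].*

*Proof.* For exponentially stable analytic semigroups on Hilbert spaces that are similar to contraction semigroups, these statements are proved in [17] and [21], respectively. ∎

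For globally Lipschitz nonlinearities, the analysis reduces to that of the undisturbed equation.

**Corollary 4.3.** *Let $\dim U<\infty$, and let $f:X\to X$ be globally Lipschitz with $f(0)=0$. Suppose that the origin of*

$$
\dot x=\mathfrak Ax+f(x),\qquad \mathfrak Bx=u,
$$

*is globally exponentially stable for $u=0$. Then every $x_0\in X$ and $u\in L^\infty_{\rm loc}$ give a unique global continuous mild solution, and the system is $L^\infty$-ISS.*

*Proof.* By moving a multiple of the identity from $\mathfrak A$ to $f$, we may assume that $T$ is exponentially stable. By Theorem 4.1, the linear response to $u$ is continuous and bounded by $C\|u\|_{L^\infty(0,t)}$. Picard iteration gives existence and uniqueness.

Let $x^0$ be the undisturbed solution with the same initial value. Gronwall's lemma gives $\|x(t)-x^0(t)\|\le Ce^{Ct}\|u\|_{L^\infty(0,t)}$. Choose $\tau$ such that $\|x^0(\tau)\|\le\|x_0\|/2$ for all $x_0$, and iterate over intervals of length $\tau$. ∎

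We return to the question from the introduction. In one space dimension, the kernel bounds follow from analyticity.

**Example 4.4 (Systems on an interval).** Let $m\ge2$ be an integer and

$$
\mathfrak Ax=\sum_{k=0}^ma_kx^{(k)},\qquad x\in H^m(0,1;\mathbb C^d).
$$

Assume that the matrix functions $a_k$ and $a_m^{-1}$ are bounded and measurable. Let $A$ be the restriction of $\mathfrak A$ by linear conditions on $x^{(k)}(0)$ and $x^{(k)}(1)$, $k<m$.

*If $A$ generates an analytic semigroup on $L^2$, then the conclusions of Theorem 4.1 hold for every boundary control system with generator $A$ and finitely many inputs.*

Folding the interval at its midpoint doubles $d$ and separates the boundary conditions. It thus suffices to prove (K) for separated conditions.

Let $\lambda$ be large and lie in a resolvent sector of angle greater than $\pi/2$. Put $\mu=|\lambda|^{1/m}$. The resolvent estimate, the bound on $a_m^{-1}$ and interpolation give

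$$
\sum_{k=0}^m\mu^{m-k}\|x^{(k)}\|\le C\|(\lambda-A)x\|,\qquad x\in D(A). \tag{4.1}
$$

We use exponential weights as in [7]. Let $I\subset(0,1)$ be an interval of length $1/\mu$. Choose a smooth function $\psi$, constant near $0$ and near $1$, such that $|\psi-\mu\operatorname{dist}(\cdot,I)|\le C$ and $|\psi^{(k)}|\le C\mu^k$ for $1\le k\le m$. Multiplication by $e^{\varepsilon\psi}$ preserves $D(A)$. For a small fixed $\varepsilon>0$, the commutator terms are absorbed by the left-hand side of (4.1). The Sobolev inequality then yields

$$
\|e^{\varepsilon\psi}(\lambda-A)^{-1}y\|_\infty\le C\mu^{1/2-m}\|e^{\varepsilon\psi}y\| . \tag{4.2}
$$

Let $h\in X$ be supported in $I$. Solve $a_mw^{(m)}=-h$ with $w=0$ between $I$ and the nearer endpoint. On the other side of $I$, cut $w$ off at distance of order $1/\mu$. This produces $w\in D(A)$ with

$$
|w|\le C\mu^{1-m}\|h\|_{L^1},\qquad (\lambda-A)w=h+y,\qquad |y|\le C\mu\|h\|_{L^1} .
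$$

Both $w$ and $y$ are supported within distance $C/\mu$ of $I$. Since $(\lambda-A)^{-1}h=w-(\lambda-A)^{-1}y$, estimate (4.2) shows that the resolvent has a kernel bounded by $C\mu^{1-m}e^{-\varepsilon\mu|\xi-\eta|}$.

Integrating $e^{\lambda t}(\lambda-A)^{-1}$ over the usual contour, on which $|\lambda|\ge c/t$, gives

$$
|p_t(\xi,\eta)|\le Ct^{-1/m}\exp\bigl(-c\,t^{-1/m}|\xi-\eta|\bigr),\qquad 0<t\le1 .
$$

This implies (K). In particular, (1.1) has the energy asked for in the introduction, and it is given by (2.2).

## 5. Concluding remarks & Outlook

Within the class of analytic semigroups with kernel bounds, the dissipativity assumption in [22, Theorem 2.18] and [21] never needs to be checked. For finitely many inputs, $L^\infty$-ISS is decided by the spectrum alone. The counterexamples built from conditional bases cannot be realized on $L^2(\Omega;\mathbb C^d)$ with Gaussian bounds.

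Our proof uses pointwise bounds and rapid decay, through the monotone norms $\|\cdot\|_R$ and Lemma 3.4. It does not cover kernels with slowly decaying Poisson tails. Nor does it cover semigroups that only satisfy $L^p$–$L^q$ off-diagonal estimates, as elliptic systems with rough coefficients in higher dimensions may do. It is natural to ask whether such estimates, combined with uniform local compactness, lead to the same conclusion.
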